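\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nx}{n_{\mathrm{x}}}
\newcommand{\nin}{n_{\mathrm{u}}}
\newcommand{\nz}{n_{\mathrm{z}}}

\title{Exact Finite Koopman Embedding of Feedback-Free\\ Block-Oriented Polynomial Systems by a Degree Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iacob, T\'oth, and Schoukens proved that every series and parallel interconnection of linear time-invariant blocks and static polynomial blocks has an exact finite-dimensional Koopman model that is linear in the lifted state and polynomial in the input. Their proof absorbs one block at a time, using polynomial decoupling and Kronecker calculus. We replace it with a single degree count. The states receive positive weights read from the block diagram, and the input receives weight zero. Differentiation along the system then never raises the weight, so the state monomials up to a given weight form the lifting. The proof is self-contained and covers any feedback-free network of such blocks. The same lifting is bilinear if every path from the input to a nonlinear block crosses a linear block without feedthrough.
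\end{abstract}

\section{Introduction}

Linear and bilinear models are much easier to analyze and control than general nonlinear ones. The Koopman approach seeks such models by following functions of the state, called observables, in place of the state itself. Usually the derivative of one observable calls for further observables, and any finite list gives only an approximation. It is therefore useful to know classes of systems for which a finite list is exact, and to understand why it is.

Iacob, T\'oth, and Schoukens \cite[Theorem~3.1]{ITS} established this property for \emph{block chains}, that is, series and parallel interconnections of \emph{linear time-invariant} (LTI) blocks and static polynomial blocks. The class contains the polynomial Wiener and Hammerstein systems. Their proof builds a Koopman model of each initial part of the chain and updates it whenever a block or a junction is added. It uses six lemmas for the different kinds of step, four lemmas on Kronecker powers, a decoupling of multivariate polynomials into univariate ones \cite{Dreesen}, and an integral factorization of the input terms \cite{ITSinputs}. The resulting state has repeated entries, which are deleted afterwards.

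Related results are known for triangular systems. Belabbas and Chen \cite{BC} linearize autonomous polynomial systems whose dependency graph has a constant product of partial derivatives along each cycle; see also \cite{IST} for lower triangular systems. The proof in \cite{BC} is recursive too: the upstream part is lifted, and the result is lifted again at the next level. Its observables are iterated Lie derivatives. With a frozen input they would in general depend on the input value, whereas here one lifting must serve all inputs. In realization theory, finite Volterra series were linked to bilinear systems by Brockett \cite{Brockett} and to cascades of linear systems with polynomial links by Crouch \cite{Crouch81}. General criteria for finite liftings use the observation space (\cite{FK}, and \cite{Sontag} in discrete time) or the Lie algebra of the system \cite{Belabbas,KS}. To apply such a criterion to a block chain, one must still verify its finiteness hypothesis.

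In this paper, we write down the final lifting at once and check it with the product rule. No model of a part of the chain is built, and no outside result on liftings is used. The tool is the filtration of polynomials by weighted degree, which is classical. It is standard for nilpotent Lie groups \cite{Goodman} and for graded approximations of control systems \cite{Crouch84,Hermes}, and it is a familiar way to see that triangular derivations are locally finite (see \cite{Essen} for that notion). Our contribution is the observation that, with weights taken from the diagram and weight zero on the input, this tool proves the whole theorem of \cite{ITS}. Specifically, we give:
\begin{itemize}
\item a short proof of \cite[Theorem~3.1]{ITS}, including multivariable blocks, feedthrough, and arbitrary initial states, that holds for all feedback-free networks of LTI and static polynomial blocks;
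\item an explicit lifting for these networks, without repeated entries, whose dimension can be counted from the diagram;
\item the bilinear case, when every path from the input to a nonlinear block crosses an LTI block without feedthrough.
\end{itemize}

Section~\ref{sec:pre} fixes the model classes. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:ex} works through examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Setting}\label{sec:pre}

We first recall the Koopman form that is sought and then describe the systems to be embedded.

\subsection{Koopman embedding with inputs}

Consider a continuous-time system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x,u),\qquad x\in\R^{\nx},\quad u\in\R^{\nin}.
\end{equation}
Following \cite{ITS}, a \emph{polynomial input time-invariant} (PITI) model is
\begin{equation}\label{eq:piti}
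\dot z=Az+L(z)R(u)u,\qquad y=Cz+\bar L(z)\bar R(u)u,\qquad z\in\R^{\nz},
\end{equation}
where the matrices $A,C$ are constant, $L,\bar L$ are linear in $z$, and $R,\bar R$ are polynomial in $u$. For a differentiable function $\Phi$ of $x$, write $\dot\Phi=\frac{\partial\Phi}{\partial x}f$, which is a function of $(x,u)$. The model \eqref{eq:piti} is an \emph{exact Koopman representation} of \eqref{eq:sys} with lifting $\Phi:\R^{\nx}\to\R^{\nz}$ if, for all $(x,u)$,
\begin{equation}\label{eq:exact}
\dot\Phi=A\Phi+L(\Phi)R(u)u,\qquad h=C\Phi+\bar L(\Phi)\bar R(u)u.
\end{equation}
These identities imply that the trajectories agree. For a locally bounded measurable input, the state equation in \eqref{eq:piti} is linear in $z$ with locally bounded coefficients, so its solution from $z(0)=\Phi(x(0))$ is unique. By \eqref{eq:exact}, that solution is $\Phi(x(t))$ and the two outputs coincide.

\subsection{Block-oriented networks}

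A \emph{feedback-free network} has vector signals $y_0=u,\ y_1,\dots,y_N=y$. For $i\ge1$, the signal $y_i$ is the output of an element whose input $v_i$ stacks the signals $y_j$, $j\in J_i$, where $J_i$ is a nonempty list of indices smaller than $i$. There are two kinds of element:
\begin{itemize}
\item a \emph{linear dynamic} (LD) element,
\begin{equation}\label{eq:ld}
\dot x_i=\mathsf A_ix_i+\mathsf B_iv_i,\qquad y_i=\mathsf C_ix_i+\mathsf D_iv_i,
\end{equation}
which is a static gain if the state $x_i$ is empty;
\item a \emph{static nonlinear} (SN) element,
\begin{equation}\label{eq:sn}
y_i=g_i(v_i),
\end{equation}
where $g_i$ is a polynomial map of degree at most $p_i$, with $p_i\ge1$ an integer.
\end{itemize}
The state $x$ stacks the $x_i$, and successive substitution puts the network in the form \eqref{eq:sys}. For a locally bounded measurable input, variation of constants, applied to one element after another, gives a unique solution for all $t\ge0$.

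Every block chain of \cite[Section~2.3]{ITS} is such a network. An input junction only lets several elements read the same signal, and an output junction is a static gain that adds signals. As there is no feedback, the elements can be numbered so that each comes after those that feed it.

\section{Finite Koopman embeddings of feedback-free networks}\label{sec:main}

\subsection{Embedding theorems}

The first result contains \cite[Theorem~3.1]{ITS}.

\begin{theorem}\label{thm:main}
Every feedback-free network of elements \eqref{eq:ld} and \eqref{eq:sn}, and in particular every block chain, has an exact finite-dimensional PITI Koopman representation \eqref{eq:piti}. The lifting $\Phi$ can be chosen to consist of distinct monomials in $x$, among them $1$ and all entries of $x$.
\end{theorem}

For the bilinear case, we track where the input can act instantaneously. Call $y_0=u$ \emph{direct}. Call $y_i$ direct if element $i$ reads a direct signal and is not an LD element with $\mathsf D_i=0$.

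\begin{corollary}\label{cor:bil}
Suppose that no SN element of the network reads a direct signal; equivalently, every path from $u$ to an SN element crosses an LD element with $\mathsf D_i=0$. Then the representation of Theorem~\ref{thm:main} takes the \emph{bilinear time-invariant} (BLTI) form
\begin{equation}\label{eq:blti}
\dot z=Az+\sum_{k=1}^{\nin}u_kM_kz,\qquad y=Cz+Eu,
\end{equation}
where $u_k$ is the $k$th entry of $u$ and all matrices are constant. If $y$ is not direct, then $E=0$.
\end{corollary}

Both results rest on one lemma.

\subsection{Weighting the network}

Put $p_i=1$ for each LD element and define positive integers by
\begin{equation}\label{eq:w}
w_0=1,\qquad w_i=p_i\max_{j\in J_i}w_j .
\end{equation}
Thus $w_i$ is the largest product of the degree bounds along a path from $u$ to $y_i$. Give each entry of $x_i$ the \emph{weight} $w_i$, and give each entry of $u$ the weight $0$. The weight of a monomial in $(x,u)$ is the sum of the weights of its factors, counted with multiplicity. A polynomial has weight at most $k$ if all its monomials do. Such bounds are preserved by linear combinations and add under multiplication.

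\begin{lemma}\label{lem:w}
The entries of $y_i$, and those of $\dot x_i$ for an LD element, are polynomials in $(x,u)$ of weight at most $w_i$.
\end{lemma}

\begin{proof}
This holds for $y_0=u$. Let $i\ge1$. By induction, the entries of $v_i$ have weight at most $m=\max_{j\in J_i}w_j$. For an SN element, the entries of $g_i(v_i)$ therefore have weight at most $p_im=w_i$. For an LD element, $m=w_i$, and both $y_i$ and $\dot x_i$ are linear in $(x_i,v_i)$.
\end{proof}

\subsection{Proving the main results}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Let $d=\max_iw_i$ and define
\begin{equation}\label{eq:phi}
\Phi(x)=\text{the column of all monomials in $x$ of weight at most $d$.}
\end{equation}
The column is finite because every state has positive weight. It contains $1$ and all entries of $x$.

Write an entry of $\Phi$ as $\phi=\xi_1\cdots\xi_s$, where $\xi_1,\dots,\xi_s$ are entries of $x$, possibly repeated. The product rule gives
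\[
\dot\phi=\sum_{l=1}^{s}\xi_1\cdots\xi_{l-1}\,\dot\xi_l\,\xi_{l+1}\cdots\xi_s .
\]
By Lemma~\ref{lem:w}, replacing $\xi_l$ with $\dot\xi_l$ does not raise the weight. Hence the entries of $\dot\Phi$ have weight at most $d$. By the same lemma, so do the entries of $h=y_N$.

A monomial in $(x,u)$ of weight at most $d$ is a monomial in $u$ times an entry of $\Phi$. Collecting terms, we obtain
\begin{equation}\label{eq:collect}
\dot\Phi=A\Phi+\sum_{j=1}^{r}\mu_j(u)M_j\Phi,\qquad
h=C\Phi+\sum_{j=1}^{r}\mu_j(u)H_j\Phi,
\end{equation}
with constant matrices $A,C,M_j,H_j$ and nonconstant monomials $\mu_j$. Each $\mu_j$ is divisible by an entry of $u$, so $[\,\mu_1\ \cdots\ \mu_r\,]^\top=R(u)u$ for a polynomial matrix $R$. With
\[
L(z)=[\,M_1z\ \cdots\ M_rz\,],\qquad \bar L(z)=[\,H_1z\ \cdots\ H_rz\,],\qquad \bar R=R,
\]
the identities \eqref{eq:collect} are exactly \eqref{eq:exact}. \qed

\subsubsection{Proof of Corollary~\ref{cor:bil}}

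We claim that $y_i=q_i(x)+E_iu$ for a polynomial map $q_i$ and a constant matrix $E_i$, with $E_i=0$ unless $y_i$ is direct. This holds for $y_0$, and we proceed by induction. An SN element reads no direct signal, so its output depends on $x$ alone. An LD element preserves the claimed form, with $E_i$ equal to $\mathsf D_i$ times the stack of the $E_j$, $j\in J_i$. If its output is not direct, one of these two factors is zero. This proves the claim.

By \eqref{eq:ld}, $f$ is now affine in $u$, and hence so is $\dot\Phi=\frac{\partial\Phi}{\partial x}f$. Also $h=q_N(x)+E_Nu$. We may thus take $r=\nin$ and $\mu_k=u_k$ in \eqref{eq:collect}. Setting $u=0$ gives $q_N=C\Phi$, and \eqref{eq:blti} follows with $E=E_N$. \qed

\begin{remark}
Suppose that no LTI block of a block chain has feedthrough. The hypothesis of Corollary~\ref{cor:bil} then says that no SN block is connected to $u$ through junctions alone. This gives \cite[Corollary~3.2]{ITS}, provided its condition~(ii), which excludes an SN block at the start or after an initial input junction, is read as covering several successive junctions. That reading is necessary. Split $u$ between an integrator and a second input junction whose two branches square their input, and add all branches. The result is $\dot x=u$, $y=x+2u^2$, whereas the output of a BLTI model at a fixed state is affine in $u$.
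\end{remark}

\begin{remark}
The proof is an algorithm: compute \eqref{eq:w}, list \eqref{eq:phi}, differentiate once, and read off the coefficients in \eqref{eq:collect}. The lifting depends only on the diagram, the state dimensions, and the bounds $p_i$, and not on the coefficients of the blocks. Since all state weights are at least one, $\nz\le\binom{\nx+d}{d}$. We do not claim that $\nz$ is minimal.
\end{remark}

\section{Examples}\label{sec:ex}

We carry out the construction for a small system and then count the observables for the two examples of \cite[Section~4]{ITS}.

\subsection{A scalar Wiener--Hammerstein system}

Let
\[
\dot x_1=ax_1+u,\qquad y_1=x_1+\delta u,\qquad y_2=y_1^2,\qquad \dot x_3=bx_3+y_2,\qquad y=x_3 .
\]
A bound on the ordinary degree does not give a closed list, since for $k\ge1$ the derivative of $x_3^k$ contains $kx_1^2x_3^{k-1}$, of degree $k+1$. The weights are $w_1=1$ and $w_2=w_3=2$, and with them both monomials have weight $2k$. Here $d=2$ and $z=[\,1\ \ x_1\ \ x_1^2\ \ x_3\,]^\top$. Differentiating gives
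\[
\dot z=
\begin{bmatrix}0&0&0&0\\0&a&0&0\\0&0&2a&0\\0&0&1&b\end{bmatrix}z
+\begin{bmatrix}0&0\\z_1&0\\2z_2&0\\2\delta z_2&\delta^2z_1\end{bmatrix}
\begin{bmatrix}1\\u\end{bmatrix}u,
\qquad y=z_4 .
\]
For $\delta=0$ the term in $u^2$ vanishes, as Corollary~\ref{cor:bil} predicts.

\subsection{A multivariable Wiener--Hammerstein system}

The first example of \cite{ITS} places a cubic map between two LTI blocks with two states each. Two states have weight $1$, two have weight $3$, and $d=3$. Therefore $\nz=\binom52+2=12$. The construction in \cite{ITS} produces $17$ states and reaches $12$ by deleting duplicates.

\subsection{A block chain with parallel branches}

In the second example of \cite{ITS}, an LTI block feeds two branches. One is a quadratic map followed by an LTI block, and the other is an LTI block followed by a quadratic map. Their sum enters a final quadratic map, and each LTI block has two states. Four states thus have weight $1$, two have weight $2$, and $d=4$. Sorting the monomials by their degree in the two states of weight $2$ gives
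\[
\nz=\binom84+2\binom64+3=103 .
\]
The construction in \cite{ITS} produces $931$ states and reaches $103$ by deleting duplicates. The first block has no feedthrough, which by Corollary~\ref{cor:bil} already makes the model bilinear.

\section{Conclusions}\label{sec:con}

A feedback-free network of LTI and static polynomial blocks has an exact finite Koopman model because its states can be weighted so that no state's derivative outweighs the state itself. Giving the input weight zero lets one list of monomials serve all inputs, with or without feedthrough. This proves the embedding theorem of \cite{ITS} without decoupling, Kronecker products, or intermediate models. The absence of feedback cannot simply be dropped: the loop $\dot x=x^2+u$, $y=x$ has outputs that escape in finite time for $u=0$, and no PITI model does.

\begin{thebibliography}{99}

\bibitem{Belabbas}
M.~A. Belabbas, \emph{Rigidity for Lie algebras of locally finite derivations}, arXiv:2608.12567, 2026.

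\bibitem{BC}
M.-A. Belabbas and X.~Chen, \emph{A sufficient condition for the super-linearization of polynomial systems}, Systems Control Lett., 179 (2023); arXiv:2301.04048.

\bibitem{Brockett}
R.~W. Brockett, \emph{Volterra series and geometric control theory}, Automatica, 12 (1976), pp.~167--176.

\bibitem{Crouch81}
P.~E. Crouch, \emph{Dynamical realizations of finite Volterra series}, SIAM J. Control Optim., 19 (1981), pp.~177--202.

\bibitem{Crouch84}
P.~E. Crouch, \emph{Solvable approximations to control systems}, SIAM J. Control Optim., 22 (1984), pp.~40--54.

\bibitem{Dreesen}
P.~Dreesen, M.~Ishteva, and J.~Schoukens, \emph{Decoupling multivariate polynomials using first-order information and tensor decompositions}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~864--879.

\bibitem{Essen}
A.~van den Essen, \emph{Polynomial Automorphisms and the Jacobian Conjecture}, Progr. Math. 190, Birkh\"auser, 2000.

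\bibitem{FK}
M.~Fliess and I.~Kupka, \emph{A finiteness criterion for nonlinear input-output differential systems}, SIAM J. Control Optim., 21 (1983), pp.~721--728.

\bibitem{Goodman}
R.~W. Goodman, \emph{Nilpotent Lie Groups: Structure and Applications to Analysis}, Lecture Notes in Math. 562, Springer, 1976.

\bibitem{Hermes}
H.~Hermes, \emph{Nilpotent and high-order approximations of vector field systems}, SIAM Rev., 33 (1991), pp.~238--264.

\bibitem{IST}
L.~C. Iacob, M.~Schoukens, and R.~T\'oth, \emph{Finite dimensional Koopman form of polynomial nonlinear systems}, IFAC-PapersOnLine, 56(2) (2023).

\bibitem{ITSinputs}
L.~C. Iacob, R.~T\'oth, and M.~Schoukens, \emph{Koopman form of nonlinear systems with inputs}, Automatica, 162 (2024), 111525.

\bibitem{ITS}
L.~C. Iacob, R.~T\'oth, and M.~Schoukens, \emph{Exact finite Koopman embedding of block-oriented polynomial systems}, arXiv:2507.15093, 2025.

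\bibitem{KS}
N.~Katayama and Y.~Susuki, \emph{On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems}, arXiv:2611.20438, 2026.

\bibitem{Sontag}
E.~D. Sontag, \emph{Discrete-time polynomial systems with inputs and outputs: structure, reachability, observability, and minimal realizations}, arXiv:2609.36423, 2026.

\end{thebibliography}

\end{document}
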